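# How many optimal stopping problems does it take to solve a Dynkin game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal switching expresses the value of a Dynkin game through two coupled Snell envelopes. This paper determines the cost of removing the coupling. We consider games on $[0,T]$ in a Brownian filtration, whose running payoff and continuous, strictly separated stopping payoffs are bounded by one. A scheme sees only the payoff processes and its own earlier outputs. In each round it may solve one optimal stopping problem and compute countably many conditional expectations. For every fixed accuracy $\varepsilon\in(0,1)$, the least number of rounds that suffices for all such games is $\log_3\log T+O_\varepsilon(1)$. For the lower bound we construct, for any scheme with fewer rounds, two games which it cannot distinguish although their values are close to $1$ and $-1$. If conditional expectations are also charged, the least total number of Snell envelopes is still of order $\log\log T$.

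**MSC2010 Classification:** 91A55, 60G40, 93E20, 68Q17.

**Key words:** Dynkin games, optimal switching, Snell envelope, nested conditional expectations, lower bounds.

## 1 Introduction

Martyr [14], following [8, 10], solves a finite horizon Dynkin game by writing its value as $V=Y^1-Y^0$, where $Y^0$ and $Y^1$ are the values of a two-mode optimal switching problem. Pairs of this kind go back to Bismut [2]. Each $Y^i$ is the value of an optimal stopping problem, but its reward contains the other. The pair is therefore constructed as a limit, by allowing one more switch at a time [6, 15]. For constant switching costs this iteration converges at rate $1/n$ [10, Proposition 4.2].

One may ask whether the representation can be improved to a finite list of ordinary stopping problems, each using only the solutions of its predecessors. We show that it cannot, even approximately. Allow the rewards to be arbitrary Borel functionals of the payoff processes and of the earlier solutions, and allow conditional expectations to be computed alongside each stopping problem. For any such scheme with $n$ rounds, Theorem 4.6 gives two games with constant stopping costs, on a horizon doubly exponential in $n$, which yield the same output and have values close to $1$ and $-1$. Since all values lie in $[-1,1]$, the scheme is essentially no better than the guess $0$. Theorem 5.5 shows that this is sharp. For bounded data in a Brownian filtration, the number of rounds needed for a fixed accuracy is $\log_3\log T$, up to an additive constant.

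Earlier work bounds the convergence of particular iterations. Besides [10], recent examples are Le's algorithm for games on finite Markov chains [13] and the analysis by Wang and Zhou of a policy iteration for optimal stopping [17]. Chen and Goldberg [4] approximate a discrete-time stopping problem with rewards in $[0,1]$ to within $1/(k+1)$ using $k$ nested conditional expectations, whatever the horizon. Our lower bound shows that no horizon-free statement holds for games with a bounded running payoff, even with Snell envelopes as building blocks. The closest lower bounds concern the hierarchy of Hoover and Keisler [12]. Bartl, Beiglböck and Pammer [1] show that agreement at a low rank of this hierarchy does not determine optimal stopping values. That result concerns exact values and conditional expectations only. We know of no earlier lower bound covering all reductions of a game to optimal stopping.

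Three classical ideas enter the proofs. Information cannot harm a single decision maker [3]. Martingales can be subtracted from a stopping payoff [5, 16]. A convex monotone iteration with a strict supersolution converges geometrically [11].

Section 2 describes the game and the schemes, and Section 3 fixes notation and assumptions. The lower bound is proved in Section 4. Section 5 proves the matching upper bound and is followed by the conclusion.

## 2 Preliminaries

### 2.1 The Dynkin game

Let $B$ be a standard Brownian motion with completed natural filtration $\mathbb F=(\mathcal F_t)$, and write $\mathsf E_t=\mathsf E[\,\cdot\mid\mathcal F_t]$. As in [14], a game on $[0,T]$ has a running payoff $\psi$, stopping costs $\gamma_\pm$ and a terminal payoff $\Gamma$. Put
$$X_t=\int_0^t\psi(s)\,ds,\qquad L=-\gamma_+,\qquad U=\gamma_-.$$
Player $MIN$ chooses a stopping time $\sigma\le T$ to minimise, and player $MAX$ a stopping time $\tau\le T$ to maximise,
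$$\mathsf E\big[X_{\sigma\wedge\tau}+U_\sigma\mathbf 1_{\{\sigma\le\tau,\ \sigma<T\}}+L_\tau\mathbf 1_{\{\tau<\sigma\}}+\Gamma\mathbf 1_{\{\sigma=\tau=T\}}\big].$$
The associated switching values solve
$$
\begin{aligned}
Y^1_t&=\operatorname*{ess\,sup}_{t\le\theta\le T}\mathsf E_t\big[X_\theta-X_t+(Y^0_\theta+L_\theta)\mathbf 1_{\{\theta<T\}}+\Gamma\mathbf 1_{\{\theta=T\}}\big],\\
Y^0_t&=\operatorname*{ess\,sup}_{t\le\theta\le T}\mathsf E_t\big[(Y^1_\theta-U_\theta)\mathbf 1_{\{\theta<T\}}\big].
\end{aligned}\tag{2.1}
$$

### 2.2 Schemes built from optimal stopping

**Definition 2.1 (Scheme).** Let $\mathbf Z^0_t=(X_t,L_t,U_t,\Gamma\mathbf 1_{\{t=T\}})$. In round $k=1,\dots,n$, a *scheme* forms one reward process and at most countably many random variables,
$$G^k_t=g_k\big(t,\mathbf Z^0_{\cdot\wedge t},\dots,\mathbf Z^{k-1}_{\cdot\wedge t}\big),\qquad \xi^{k,j}=f_{k,j}\big(\mathbf Z^0,\dots,\mathbf Z^{k-1}\big).$$
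It receives the process $\mathbf Z^k$ consisting of the Snell envelope of $G^k$ and the martingales $\mathsf E_t\xi^{k,j}$. Its final output is $f(\mathbf Z^0_0,\dots,\mathbf Z^n_0)$.

The maps $g_k,f_{k,j},f$ are Borel. They may depend on $T$, but not on the game. In every game considered, $G^k$ must be bounded and càdlàg and each $\xi^{k,j}$ must be bounded. The scheme is *pure* if it uses no variables $\xi^{k,j}$.

A pure scheme can compute a conditional expectation at the price of one round. Indeed, if $|\xi|\le C$, then $\mathsf E_t\xi$ is the Snell envelope of $-C\mathbf 1_{\{t<T\}}+\xi\mathbf 1_{\{t=T\}}$. Finitely many steps of the iteration for (2.1), or of backward induction on a time grid, thus form a pure scheme.

**Remark 2.2.** A scheme does not see $B$, although its envelopes and conditional expectations are taken in $\mathbb F$. Some restriction of this kind is needed. With access to $B$, one round would reveal the joint law of $B$ and the data, and hence the whole game.

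## 3 Notation and assumptions

### 3.1 Notation

Logarithms without a base are natural, and $C$ denotes an absolute constant which may change from line to line. We use continuous versions of martingales. A process is a martingale *up to* $\theta$ if the process stopped at $\theta$ is a martingale, and similarly for super- and submartingales.

### 3.2 Assumptions

**Assumption 3.1.** The process $\psi$ is progressively measurable with $|\psi|\le1$. The processes $L,U$ are continuous and adapted with $-1\le L<U\le1$. The variable $\Gamma$ is $\mathcal F_T$-measurable with $L_T\le\Gamma\le U_T$.

Let $\mathcal C_T$ be the class of these games. Mokobodski's hypothesis is not assumed. By [9], each game in $\mathcal C_T$ has a continuous value process $V$, with $L\le V\le U$ and $V_T=\Gamma$, such that
$$X+V\ \text{ is a supermartingale up to }\sigma^*\text{ and a submartingale up to }\tau^*.\tag{3.1}$$
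Here $\sigma^*=\inf\{t:V_t=U_t\}\wedge T$ and $\tau^*=\inf\{t:V_t=L_t\}\wedge T$.

Let $\mathcal N(T,\varepsilon)$ be the least number of rounds of a scheme whose output is within $\varepsilon$ of $V_0$ for every game in $\mathcal C_T$. Define $\mathcal N^\circ(T,\varepsilon)$ in the same way for pure schemes.

## 4 Games which a scheme cannot distinguish

The idea is to replace each step of a deterministic drift by a long sequence of nearly fair coin tosses. The players are told a small bias, which is offset by a rare large bias in the opposite direction. They can stop when the large bias occurs, so the game retains the drift, whereas the tosses are fair on average. We tune the information given to the players so that one prescribed Snell envelope is also blind to the drift. This replacement turns about $m$ steps into about $m^3$, and it is carried out once for each round.

### 4.1 The Snell envelope

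For a bounded adapted càdlàg reward $G$, times $a\le b$ and a bounded $\mathcal F_b$-measurable variable $Y$, set
$$\mathcal R_{a,b}(Y)=\operatorname*{ess\,sup}_{a\le\tau\le b}\mathsf E_a\big[G_\tau\mathbf 1_{\{\tau<b\}}+Y\mathbf 1_{\{\tau=b\}}\big].$$

**Proposition 4.1.** *Let $Z$ be the Snell envelope of $G$.*

1. *We have $Z_T=G_T$, $Z_a=\mathcal R_{a,b}(Z_b)$ and $\mathcal R_{a,c}=\mathcal R_{a,b}\mathcal R_{b,c}$ for $a\le b\le c$.*
2. *The map $\mathcal R_{a,b}$ is monotone, and $|\mathcal R_{a,b}(Y)-\mathcal R_{a,b}(Y')|\le\mathsf E_a|Y-Y'|$. It is local: on an event in $\mathcal F_a$, it depends only on the restrictions of $G$ and $Y$ to that event.*
3. *If $G$ and $Y$ depend only on the increments of $B$ over a fixed finite union of intervals, then so does $\mathcal R_{a,b}(Y)$. Parameters which are $\mathcal F_a$-measurable may be treated as constants when computing $\mathcal R_{a,b}$.*
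4. *For $\eta>0$, the process $Z$ is a martingale up to the first time that $Z\le G+\eta$.*

These are standard properties [7]; the third follows from the independence of Brownian increments. If the path of $G$ on $[a,b]$ is $\mathcal F_a$-measurable, then deterministic stopping rules give
$$\mathcal R_{a,b}(Y)\ \ge\ \max\Big(\sup_{a\le t<b}G_t,\ \mathsf E_aY\Big)=\mathcal R_{a,b}(\mathsf E_aY).\tag{4.1}$$

We need biased coins which are revealed through a signal whose law, given the outcome, does not depend on the bias. Let $\mathsf E^\pm$ denote expectation under Wiener measure on $C[0,1]$ conditioned on $\pm w(1)>0$.

**Lemma 4.2.** *For $p\in(0,1)$ there is a Borel map $\chi_p:C[0,1]\to\{\pm1\}$ with $\mathsf P(\chi_p(B)=1)=p$ and the following property. For all càdlàg $g:[0,1]\to\mathbb R$ and all $v_\pm\in\mathbb R$,*
$$\sup_{\tau\le1}\mathsf E\big[g(\tau)\mathbf 1_{\{\tau<1\}}+v_{\chi_p(B)}\mathbf 1_{\{\tau=1\}}\big]=\sup_{\tau\le1}\sum_\pm p_\pm\mathsf E^\pm\big[g(\tau)\mathbf 1_{\{\tau<1\}}+v_\pm\mathbf 1_{\{\tau=1\}}\big],\tag{4.2}$$
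*where $p_+=p$ and $p_-=1-p$. On the right, $\tau$ ranges over the stopping times of the canonical filtration completed under Wiener measure.*

*Proof.* We use an $h$-transform. With $\Phi$ the normal distribution function, let
$$\phi(t,x)=2\sum_\pm p_\pm\Phi\big(\pm x/\sqrt{1-t}\big).$$
The drift $\partial_x\log\phi$ is bounded by a multiple of $(1-t)^{-1/2}$, and it is Lipschitz in $x$, locally uniformly in $t<1$. Hence
$$dO_t=\partial_x\log\phi(t,O_t)\,dt+dB_t,\qquad O_0=0,$$
has a strong solution, which extends continuously to $t=1$. The processes $O$ and $B$ generate the same filtration. By Girsanov's theorem and bounded martingale convergence, the law of $O$ has the positive density $2\sum_\pm p_\pm\mathbf 1_{\{\pm w(1)>0\}}$ with respect to Wiener measure. Take $\chi_p(B)=\operatorname{sgn}O_1$. ∎

### 4.2 Construction of the games

Throughout this section $\gamma_\pm\equiv1$ and $\Gamma=0$. Fix integers $n\ge1$ and $m\ge25$, and a horizon $T\ge(5m)^{2\cdot3^n}$. Put $m_n=m$ and $\delta_n=1/m$. For $k=n,\dots,1$ define
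$$q_k=\frac{2^{k-n}}{m\,m_k},\qquad N_k=256q_k^{-2}+1,\qquad m_{k-1}=m_kN_k,\qquad \delta_{k-1}=\frac{4(1+q_k)}{q_k\beta_k}\,\delta_k .$$
Here $N_k$ is an odd integer, and $\beta_k$ is the mean absolute value of a sum of $N_k$ independent fair signs. Hölder's inequality with the fourth moment gives $\beta_k\ge\sqrt{N_k/3}$. Since $q_k\le1/8$,
$$\delta_k\ge\tfrac18q_k\sqrt{N_k}\,\delta_{k-1}\ge2\delta_{k-1}.\tag{4.3}$$

A *$0$-block* is a time interval of length one. For $k\ge1$, a *$k$-block* begins with three unit intervals, called its *header*. These are followed by $N_k$ pairs, each consisting of a unit *toss interval* and then a $(k-1)$-block. Place $m$ blocks of level $n$ end to end, starting at time $0$. There are then $m_k$ blocks of level $k$, and the total length is
$$m_0+\sum_{k=1}^n(3m_k+m_{k-1})\le5m_0.$$
We have $m_{k-1}\le257m^24^{n-k}m_k^3$. Thus the numbers $y_j=23m\,2^jm_{n-j}$ satisfy $y_{j+1}\le y_j^3$, and $5m_0<y_n\le(23m^2)^{3^n}\le T$. So all blocks fit into $[0,T]$.

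Every block will carry a sign which is known when the block begins. On a $0$-block with sign $s$ we set $\psi=\delta_0s$, and elsewhere $\psi=0$.

We now describe how a $k$-block with sign $s$ and starting time $a$ produces the signs of its sub-blocks. Write $q=q_k$ and $N=N_k$. The rule involves a *tuning*, which is an $\mathcal F_a$-measurable variable $c\in[0,\frac12]$. Let $u_1,u_2,u_3$ be the uniform variables obtained by applying $\Phi$ to the increments of $B$ over the three header intervals.

The variable $u_1$ selects a procedure:

- If $s=+1$, use $\mathrm A^1_+$ for $u_1\le\frac12$, use $\mathrm A^2_-$ for $\frac12<u_1\le\frac12+c$, and use $\mathrm A^0$ otherwise.
- If $s=-1$, use $\mathrm A^0$ for $u_1\le c$, use $\mathrm A^2_+$ for $c<u_1\le\frac12$, and use $\mathrm A^1_-$ otherwise.

The procedure selects a *bias* $\lambda$. For $e=\pm1$:

- $\mathrm A^0$ sets $\lambda=0$.
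- $\mathrm A^1_e$ sets $\lambda=-e$ if $u_2\le q/(1+q)$, and $\lambda=eq$ otherwise.
- $\mathrm A^2_e$ sets $\lambda=-e$ if $u_2\le q/(1+q)$, and $\lambda=e\mathbf 1_{\{u_3\le q\}}$ otherwise.

The bias of $\mathrm A^1_e$ has mean zero, and it equals the conditional mean, given $u_2$, of the bias of $\mathrm A^2_e$. Call the block *flagged* if $|\lambda|=1$. Whatever the tuning,
$$\mathsf P(|\lambda|=1\mid\mathcal F_a)\le2q,\qquad \mathsf E_a\big[\lambda\mathbf 1_{\{|\lambda|<1\}}\big]=\frac{sq}{2(1+q)}.\tag{4.4}$$

Finally, the signs of the $N$ sub-blocks are drawn from the law
$$\mu_\lambda(z)=2^{-N}\Big(1+\frac\lambda2\operatorname{sgn}(z_1+\dots+z_N)\Big),\qquad z\in\{\pm1\}^N.$$
They are drawn one at a time. For a shorter word $z$, let $\mu_\lambda(z)$ be the probability of the prefix $z$, and let $z\pm$ denote its two extensions. If the signs so far form the word $z$, the next one is $\chi_p$ applied to the increments of $B$ in the next toss interval, with $p=\mu_\lambda(z+)/\mu_\lambda(z)$. Note that $\mu_\lambda(z)$ is positive and affine in $\lambda\in[-1,1]$.

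**Lemma 4.3.** *Suppose that all $n$-blocks have the same deterministic sign $s$. Then $sV_0\ge1-24/m$ for every choice of tunings.*

*Proof.* For a $k$-block $J=[a,b]$ and $t\in J$, let $X^J_t$ be the payoff accumulated during $[a,t]$, omitting whatever accrues inside flagged blocks contained in $J$, including $J$ itself. Let $s_J$ be the sign of $J$. We claim that
$$\mathsf E_aX^J_b=\delta_ks_J,\qquad |\mathsf E_tX^J_b-X^J_t|\le8(\delta_0+\dots+\delta_k)\quad(t\in J).\tag{4.5}$$
This is clear for $k=0$. Assume it at level $k-1$. Under $\mu_\lambda$ the sum of the signs has mean $\lambda\beta_k/2$, so
$$\mathsf E_{a+3}X^J_b=\mathbf 1_{\{|\lambda|<1\}}\,\delta_{k-1}\lambda\beta_k/2 .$$
With (4.4), this gives the first identity.

For the bound, let $t$ lie in the $j$th sub-block. There is nothing to prove if $J$ is flagged, so suppose $|\lambda|\le q$. By Bayes' formula, the conditional mean of $z_{j+1}+\dots+z_N$ given $\mathcal F_t$ has absolute value at most
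$$\frac{(q/2)\sqrt N}{1-q/2}\le q\sqrt N.$$
By (4.3), the later sub-blocks therefore contribute at most $8\delta_k$ in absolute value. The induction hypothesis bounds the remainder of the current one. If $t$ lies in the header or in a toss interval, condition first on the start of the next sub-block. This proves (4.5), whose right-hand side is at most $16/m$ by (4.3).

Let $s=+1$; the other case is symmetric. Concatenate the processes $X^J$ of the $n$-blocks to form $\tilde X$, constant after the last block. Let $\rho$ be the first time at which the header of a flagged block ends, or $T$ if there is none. Then $\tilde X=X$ on $[0,\rho]$, and
$$\mathsf P(\rho<T)\le\sum_{k=1}^n2q_km_k\le4/m.$$
Put $\theta=\sigma^*\wedge\rho$. Completing the $n$-block which contains $\theta$ and using (4.5), we obtain
$$\mathsf E\tilde X_\theta\ge\delta_n\,\mathsf E\big[\#\{n\text{-blocks beginning before }\theta\}\big]-16/m\ge\mathsf P(\theta=T)-16/m.$$
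On $\{\theta=T\}$ we have $V_\theta=0$. On $\{\theta<T\}$ we have $V_\theta=1$ unless $\rho<T$. Hence $\mathsf EV_\theta\ge\mathsf P(\theta<T)-8/m$. By (3.1), $V_0\ge\mathsf E[X_\theta+V_\theta]\ge1-24/m$. ∎

### 4.3 Choice of the tunings

Fix a scheme with $n$ rounds. Let $\mathbb G^k=(\mathcal G^k_t)$ be the completed filtration generated by the increments of $B$ inside the $k$-blocks. Let $a^k_i$ be the starting time of the $i$th $k$-block.

Call a family of càdlàg processes $R^s$, indexed by $s\in\{\pm1\}^{m_k}$, *$k$-causal* if two conditions hold:

- each $R^s$ is $\mathbb G^k$-adapted;
- $R^s=R^{s'}$ on $[0,a^k_i]$ whenever $s_j=s'_j$ for all $j<i$.

**Lemma 4.4.** *Let $\mathbf s$ be a random sign vector such that $\mathbf s_i$ is $\mathcal F_{a^k_i}$-measurable for each $i$. If bounded rewards $(G^s)$ and their Snell envelopes $(Z^s)$ are both $k$-causal, then $Z^{\mathbf s}$ is the Snell envelope of $G^{\mathbf s}$. If $(M^s)$ is a $k$-causal family of bounded martingales, then $M^{\mathbf s}$ is a martingale.*

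*Proof.* Write $a_i=a^k_i$, with $a_0=0$ and $a_{m_k+1}=T$. On $[a_i,a_{i+1}]$ the processes depend on $s$ only through $s_1,\dots,s_i$. The corresponding coordinates of $\mathbf s$ are $\mathcal F_{a_i}$-measurable. By locality, $Z^{\mathbf s}_t=\mathcal R_{t,a_{i+1}}(Z^{\mathbf s}_{a_{i+1}})$ on this interval, for the reward $G^{\mathbf s}$. Since $Z^{\mathbf s}_T=G^{\mathbf s}_T$, backward induction on $i$ proves the first claim. The second follows in the same way. ∎

**Proposition 4.5.** *For each $k\in\{0,\dots,n\}$ and $s\in\{\pm1\}^{m_k}$ one can choose tunings at levels $1,\dots,k$ with the following property. Let $\psi^{k,s}$ be the running payoff obtained by giving the signs $s$ to the $k$-blocks and applying the rule of Section 4.2 at those levels. Then the processes $(\mathbf Z^0,\dots,\mathbf Z^k)$ which the scheme computes in the games $\psi^{k,s}$ form a $k$-causal family.*

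*Proof.* The case $k=0$ is immediate. Assume the statement at level $k-1$, and index the games at that level by $x\in\{\pm1\}^{m_{k-1}}$. Let $G^x$ be the reward of round $k$ in the game $\psi^{k-1,x}$. The family $(G^x)$ is $(k-1)$-causal. Write $N=N_k$, $a_i=a^k_i$ and $a_{m_k+1}=T$.

*Step 1: the earlier rounds.* We shall choose $\mathcal G^{k-1}_{a_i}$-measurable variables $c_i(y)\in[0,\frac12]$ for $y\in\{\pm1\}^{(i-1)N}$. The $i$th $k$-block uses the tuning $c_i(y)$, where $y$ lists the signs of the $(k-1)$-blocks which precede it. Given $s$, the rule then produces a random vector $\mathbf x=\mathbf x(s)$, and we set $\psi^{k,s}=\psi^{k-1,\mathbf x(s)}$.

Each coordinate of $\mathbf x$ is known in $\mathbb G^k$ when its block begins. The first $(i-1)N$ coordinates do not depend on $s_i,s_{i+1},\dots$. Substituting $\mathbf x(s)$ therefore turns a $(k-1)$-causal family into a $k$-causal one.

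By Lemma 4.4, applied to rounds $1,\dots,k-1$ in turn, the outputs of those rounds in the game $\psi^{k,s}$ are obtained by this substitution. They are thus $k$-causal. Moreover, the reward of round $k$ is $G^{\mathbf x(s)}$.

Let $Z$ be the Snell envelope of this reward. It is $\mathbb G^k$-adapted by Proposition 4.1(3). By Proposition 4.1(1), it will be $k$-causal if
$$Z_{a_i}=H_i(\mathbf x_1,\dots,\mathbf x_{(i-1)N})\tag{4.6}$$
for some $\mathcal G^{k-1}_{a_i}$-measurable variables $H_i(y)$ which do not depend on $s$. We construct $c_i$ and $H_i$ by backward induction on $i$, starting from $H_{m_k+1}(x)=G^x_T$. Fix $i$ and $y$, and write $a=a_i$.

*Step 2: convexity in the bias.* Let $t_0=a+3$, and let $t_j$ be the end of the $j$th sub-block. For $\lambda\in[-1,1]$ and a word $z$ of length $j$, we define the value $h(z,\lambda)$ at time $t_j$ recursively. Each operator $\mathcal R$ below uses the reward $G^x$, where $x$ extends $y$ and the signs drawn so far. By causality, the choice of extension does not matter.

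For $j=N$, put $h(z,\lambda)=\mathcal R_{t_N,a_{i+1}}(H_{i+1}(yz))$. For $j<N$, put
$$v_\pm(\lambda)=\mathcal R_{t_j+1,t_{j+1}}\big(h(z\pm,\lambda)\big),\qquad h(z,\lambda)=\mathcal R_{t_j,t_j+1}\big(v_\chi(\lambda)\big),$$
where $\chi$ is the coin tossed in $[t_j,t_j+1]$.

The filtration $\mathbb G^{k-1}$ is constant on this toss interval. Hence, inductively, $v_\pm(\lambda)$ and the reward path $g$ on the interval are $\mathcal G^{k-1}_{t_j}$-measurable. It follows that $h(z,\lambda)$ is given by (4.2) and is also $\mathcal G^{k-1}_{t_j}$-measurable.

We claim that $\lambda\mapsto\mu_\lambda(z)h(z,\lambda)$ is convex, meaning that each convexity inequality holds almost surely. For $j=N$ the map is affine. Suppose the claim holds for $z\pm$. Then
$$\mu_\lambda(z\pm)v_\pm(\lambda)=\operatorname*{ess\,sup}_\tau\mathsf E_{t_j+1}\big[\mu_\lambda(z\pm)G_\tau\mathbf 1_{\{\tau<t_{j+1}\}}+\mu_\lambda(z\pm)h(z\pm,\lambda)\mathbf 1_{\{\tau=t_{j+1}\}}\big]$$
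is a supremum of convex functions. By Lemma 4.2, so is
$$\mu_\lambda(z)h(z,\lambda)=\sup_\tau\sum_\pm\mathsf E^\pm\big[\mu_\lambda(z\pm)g(\tau)\mathbf 1_{\{\tau<1\}}+\mu_\lambda(z\pm)v_\pm(\lambda)\mathbf 1_{\{\tau=1\}}\big].$$
This proves the claim. Taking the empty word shows that the value $h(\lambda)$ at time $a+3$ is convex in $\lambda$.

*Step 3: the header.* The filtration $\mathbb G^{k-1}$ is constant on $[a,a+3]$. So $h(\lambda)$ and the reward path on the header are $\mathcal G^{k-1}_a$-measurable. Let $\lambda^1_e$ and $\lambda^2_e$ be the biases produced by $\mathrm A^1_e$ and $\mathrm A^2_e$. The values of the procedures at time $a+1$ are
$$h^0=\mathcal R_{a+1,a+3}(h(0)),\qquad h^r_e=\mathcal R_{a+1,a+3}\big(h(\lambda^r_e)\big),\quad r=1,2.$$
They too are $\mathcal G^{k-1}_a$-measurable. Jensen's inequality gives $\mathsf E_{a+1}h(\lambda^1_e)\ge h(0)$ and $\mathsf E_{a+2}h(\lambda^2_e)\ge h(\lambda^1_e)$. Applying (4.1) on $[a+1,a+3]$ and on $[a+2,a+3]$ respectively, and using monotonicity, we obtain
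$$h^0\le h^1_e\le h^2_e,\qquad e=\pm1.\tag{4.7}$$

Let $F_\pm(c)$ be the result of applying $\mathcal R_{a,a+1}$ to the value of the selected procedure, for block sign $\pm1$ and tuning $c$. These are $\mathcal G^{k-1}_a$-measurable random functions, Lipschitz in $c$ by Proposition 4.1(2). At the endpoints, the arguments of $\mathcal R_{a,a+1}$ are as follows.

| tuning | sign | on $\{u_1\le\frac12\}$ | on $\{u_1>\frac12\}$ |
|---|---|---|---|
| $c=0$ | $+1$ | $h^1_+$ | $h^0$ |
| $c=0$ | $-1$ | $h^2_+$ | $h^1_-$ |
| $c=\frac12$ | $+1$ | $h^1_+$ | $h^2_-$ |
| $c=\frac12$ | $-1$ | $h^0$ | $h^1_-$ |

By (4.7) and monotonicity, $F_+(0)\le F_-(0)$ and $F_+(\frac12)\ge F_-(\frac12)$. Let $c_i(y)$ be the least zero of $F_+-F_-$, and let $H_i(y)$ be the common value there. Both are $\mathcal G^{k-1}_a$-measurable.

The recursion in Steps 2 and 3 is the dynamic programming recursion for $Z$, with the signs and the bias frozen. These take finitely many values, so locality yields (4.6).

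*Step 4: the conditional expectations.* For a variable $\xi^{k,j}$, repeat the recursion with $\mathsf E_t$ in place of $\mathcal R_{t,t'}$. The functions in Step 2 are now affine, so equality holds throughout (4.7). Thus $F_+=F_-$ for every tuning, and (4.6) holds for the martingale $\mathsf E_t\xi^{k,j}$. All components of $\mathbf Z^k$ are therefore $k$-causal. ∎

### 4.4 The lower bound

**Theorem 4.6.** *Let $n\ge1$ and $m\ge25$ be integers, and let $T\ge(5m)^{2\cdot3^n}$. For every scheme with $n$ rounds there are two games in $\mathcal C_T$, both with $\gamma_\pm\equiv1$ and $\Gamma=0$, which have the same $(\mathbf Z^0_0,\dots,\mathbf Z^n_0)$ and whose values satisfy*
$$V_0\ge1-\frac{24}m\qquad\text{and}\qquad V_0\le-1+\frac{24}m$$
*respectively.*

*Proof.* Take the games $\psi^{n,s}$ of Proposition 4.5 with $s=(1,\dots,1)$ and $s=(-1,\dots,-1)$. They belong to $\mathcal C_T$ because $\delta_0\le1$. Since $a^n_1=0$, causality shows that all outputs agree at time $0$. Lemma 4.3 gives the values. ∎

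**Remark 4.7.** With constant costs, (2.1) has a solution and $V=Y^1-Y^0$ [10, 14]. Under the hypotheses of Theorem 4.6, the scheme therefore cannot determine both $Y^0_0$ and $Y^1_0$ with an error smaller than $\frac12-\frac{12}m$.

**Remark 4.8.** Rescaling time moves these games to $[0,1]$, with $|\psi|\le T$. So if $\psi$ is bounded but no common bound is prescribed, every scheme with finitely many rounds has worst-case error at least $1$, already on the horizon $[0,1]$.

## 5 Dependence of the number of rounds on the time horizon

We now show that Theorem 4.6 is sharp. The scheme first subtracts martingales from $X$ until what remains is of order one for as long as the game can matter. It then runs the switching iteration a bounded number of times. Throughout, the game is an arbitrary member of $\mathcal C_T$.

### 5.1 Neutral stopping times

**Definition 5.1.** A stopping time $\theta\le T$ is *neutral* if $W_t=\mathsf E_tX_\theta-X_{t\wedge\theta}$ satisfies $|W|\le4$. An *adjusted payoff* is a continuous adapted process $Y$ with $Y_0=0$ such that $Y-X$ is a local martingale. For such $Y$ and $\theta$, the process $\Lambda_t=Y_{t\wedge\theta}+W_t$ is a continuous local martingale, and we put
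$$\mathcal E(Y)=\sup_{\theta\text{ neutral}}\mathsf E\langle\Lambda\rangle_T .$$

Note that $\mathcal E(X)\le T^2$. The constructions below do not use $\theta$, which appears only in their analysis.

To *cut* a stochastic interval $[\alpha,\beta]$ at mesh $\ell\ge16$, put
$$\nu_0=\alpha,\qquad \nu_{j+1}=\inf\{t\ge\nu_j:|Y_t-Y_{\nu_j}|=\ell\}\wedge\beta.$$
The intervals $[\nu_j,\nu_{j+1})$ are called *windows*. By continuity, only finitely many are non-empty.

Consider a stochastic interval $[\alpha',\beta')\subset[\alpha,\beta\wedge\theta)$. Every window which meets it, except the first and the last, lies inside it and carries an increment of $\Lambda$ of size at least $\ell-8\ge\ell/2$. Therefore
$$\mathsf E_{\alpha'}\big[\#\{\text{windows meeting }[\alpha',\beta')\}\big]\le2+4\ell^{-2}\,\mathsf E_{\alpha'}\big[\langle\Lambda\rangle_{\beta'}-\langle\Lambda\rangle_{\alpha'}\big].\tag{5.1}$$

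We also use the following fact. If a continuous local martingale stays within $r$ of its starting value on a stochastic interval, then its quadratic variation over that interval has conditional mean at most $r^2$.

### 5.2 Subtracting martingales

**Lemma 5.2.** *Let $Q\ge1$. From an adjusted payoff $Y$ with $\mathcal E(Y)\le Q$, one round produces an adjusted payoff $Y'$ with $\mathcal E(Y')\le CQ^{1/3}$.*

*Proof.* Put $\ell_i=16\cdot2^i$, and let $d\ge0$ be the least integer with $\ell_d\ge Q^{1/3}$. Cut $[0,T]$ at mesh $\ell_d$ to obtain the windows of order $d$. For $i=d,\dots,1$, cut each window of order $i$ at mesh $\ell_{i-1}$ to obtain its *children*, which have order $i-1$.

For each of these countably many windows $I=[\alpha_I,\beta_I)$, compute $Z^I_t=\mathsf E_t[Y_{\beta_I}-Y_{\alpha_I}]$. On $I$, put
$$D^I_t=Z^I_t-(Y_t-Y_{\alpha_I})=\mathsf E_t[Y_{\beta_I}-Y_t].$$
Let $\kappa_I$ be the first time in $I$ at which $|D^I|\ge33$, or $\beta_I$ if there is none. Windows of order $0$ have $|D^I|\le32$, so for them $\kappa_I=\beta_I$.

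At time $t<T$, call *active* the window of highest order among those with $\alpha_I\le t<\kappa_I$. Each window is active on a possibly empty stochastic interval ending at $\kappa_I$, and these intervals partition $[0,T)$. Let $M$ start at $0$ and have the same increments as $Z^I$ while $I$ is active. Then $M$ is a continuous local martingale, and we set $Y'=Y-M$.

Fix a neutral $\theta$. While $I$ is active, $Y'$ has the increments of $-D^I$. Hence $\Lambda'=Y'_{\cdot\wedge\theta}+W$ moves by at most $66+8$ during that time. It follows that
$$\mathsf E\langle\Lambda'\rangle_T\le74^2\,\mathsf ES,$$
where $S$ is the number of windows which are active at some time before $\theta$.

By (5.1), the windows of order $d$ contribute at most $2+4Q^{1/3}$ to $\mathsf ES$. Any other window counted by $S$ is a child of a window $I$, of some order $i\ge1$, for which the event $A_I=\{\kappa_I<\beta_I\wedge\theta\}$ occurs. This child meets $[\kappa_I,\beta_I\wedge\theta)$. On that interval $\Lambda$ moves by at most $2\ell_i+8\le3\ell_i$. By (5.1), the conditional mean number of such children is at most
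$$2+36\,\ell_i^2/\ell_{i-1}^2=146.$$

It remains to bound $\mathsf P(A_I)$. On $A_I$, writing $\kappa=\kappa_I$ and $\beta=\beta_I$,
$$33\le\big|\mathsf E_\kappa[Y_{\beta\wedge\theta}-Y_\kappa]\big|+\big|\mathsf E_\kappa[Y_\beta-Y_{\beta\wedge\theta}]\big|\le8+2\ell_i\,\mathsf P(\theta<\beta\mid\mathcal F_\kappa).$$
The bound $8$ holds because $Y+W$ has bounded martingale increments on $[\kappa,\beta\wedge\theta]$. Consequently $\mathsf P(A_I)\le\ell_i\,\mathsf P(\theta\in I)$. The windows of order $i$ are disjoint, so these probabilities sum to at most $\ell_i$. Altogether,
$$\mathsf ES\le2+4Q^{1/3}+146\sum_{i\le d}\ell_i\le CQ^{1/3}.\qquad∎$$

**Lemma 5.3.** *Under the same hypotheses, a single Snell envelope produces an adjusted payoff $Y'$ with $\mathcal E(Y')\le CQ^{1/2}$.*

*Proof.* Cut $[0,T]$ at mesh $\ell=16Q^{1/4}$. For a process $R$ whose increments over the windows are uniformly bounded, put
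$$\xi_j(R)=\sum_{i\ge j}2^{j-i}(R_{\nu_{i+1}}-R_{\nu_i}).$$
Let $M(R)$ start at $0$ and have the increments of the martingale $\mathsf E_t\xi_j(R)$ on $[\nu_j,\nu_{j+1}]$. These are $2^j$ times the increments of $\mathsf E_t\xi_0(R)$. Thus $M(Y)$ is obtained from one conditional expectation of a variable bounded by $2\ell$, and hence from one Snell envelope. Set $Y'=Y-M(Y)$.

Fix a neutral $\theta$, and let $R=Y-\Lambda=(Y-Y_{\cdot\wedge\theta})-W$. The map $M$ is linear and $M(\Lambda)=\Lambda-\Lambda_0$. Hence $Y'+W=\Lambda_0-M(R)$ on $[0,\theta]$.

Let $J$ be the number of indices with $\nu_j<\theta$. The process $Y-Y_{\cdot\wedge\theta}$ vanishes on the first $J-1$ windows, so
$$|\xi_j(R)|\le16+4\ell\,2^{j-J+1}\qquad\text{for }j<J.$$
Using (5.1), we conclude that
$$\mathsf E\langle M(R)\rangle_\theta\le\mathsf E\sum_{j<J}\xi_j(R)^2\le512\,\mathsf EJ+43\ell^2\le CQ^{1/2}.\qquad∎$$

### 5.3 The switching iteration

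**Lemma 5.4.** *Let $Q\ge1$ and $\varepsilon>0$. From an adjusted payoff $Y$ with $\mathcal E(Y)\le Q$, one can compute $V_0$ to within $\varepsilon$ using a number of Snell envelopes which depends only on $Q$ and $\varepsilon$.*

*Proof.* Fix $\eta\in(0,\frac14]$, a number $b>8$ and an integer $J\ge1$, all to be chosen at the end. Put $\bar b=b+1$.

*Step 1: a truncated game.* Let $H$ be the right-continuous step process with $H_0=L_0$ which jumps by $+\eta$ when $Y+L$ reaches $H+\eta$, and by $-\eta$ when $Y+U$ reaches $H-\eta$. After each jump $H$ equals $Y+L$ or $Y+U$. So $H$ has finitely many jumps, and
$$Y+L-\eta\le H\le Y+U+\eta.$$
Let $\rho$ be the minimum of $T$, the first time that $|Y|=b$, and the time of the $J$th jump of $H$. Then $|H|\le\bar b$ on $[0,\rho]$. Put
$$L'=Y+L-2\eta,\qquad U'=Y+U+2\eta,\qquad \zeta=Y_\rho+\Gamma\mathbf 1_{\{\rho=T\}}.$$
For a bounded adapted càdlàg process $P$, let $\mathcal S^1P$ and $\mathcal S^0P$ be the Snell envelopes of
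$$(P_t+L'_t)\mathbf 1_{\{t<\rho\}}+\zeta\mathbf 1_{\{t\ge\rho\}}\qquad\text{and}\qquad(P_t-U'_t)\mathbf 1_{\{t<\rho\}}$$
respectively. The operator $\mathcal S=\mathcal S^0\mathcal S^1$ is monotone and convex. Set $P^0=0$ and $P^{j+1}=\mathcal SP^j$. This is the iteration for (2.1) in the truncated game.

*Step 2: convergence.* We use the argument of [11]. Let $H^\uparrow$ and $H^\downarrow$ be the total upward and downward movements of $H$ up to time $t\wedge\rho$. With $K=\eta J+2\bar b+1$, put
$$\bar P=K-H^\uparrow,\qquad \hat P=K+H_0-H^\downarrow.$$
These adapted processes are non-increasing, so they are supermartingales. Before $\rho$ we have $\hat P-\bar P=H$, and hence
$$\bar P+L'\le\hat P,\qquad \hat P-U'\le\bar P-\eta.$$
From $\rho$ onwards, $\zeta\le\hat P$ and $0\le\bar P-\eta$. Therefore $\mathcal S^1\bar P\le\hat P$ and $\mathcal S\bar P\le\bar P-\eta$. It follows that $0\le P^j\le P^{j+1}\le\bar P\le K$.

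Let $r_j=(1-\eta/K)^j$. We claim that $P^{j+1}\le(1-r_j)P^j+r_j\bar P$. This holds for $j=0$. If it holds for $j$, then convexity gives
$$P^{j+2}\le(1-r_j)P^{j+1}+r_j(\bar P-\eta)\le(1-r_{j+1})P^{j+1}+r_{j+1}\bar P,$$
because $(r_j-r_{j+1})(\bar P-P^{j+1})\le r_j\eta$.

Choose $j$ with $Kr_j\le\eta$, so that $0\le P^{j+1}-P^j\le\eta$. Put $R=\mathcal S^1P^j-P^{j+1}$. The output of the scheme is $R_0$, which uses $2(j+1)$ envelopes. We have $L'-\eta\le R\le U'$ before $\rho$, and $R_\rho=\zeta$. In particular $|R-Y|\le2$ on $[0,\rho]$.

*Step 3: comparison with $V$.* Let $\tau\le\rho$ be the first time at which $\mathcal S^1P^j$ is within $\eta$ of its reward. By Proposition 4.1(4), $R$ is a submartingale up to $\tau$. On $\{\tau<\rho\}$ we have $R_\tau\le L'_\tau+\eta$.

Put $\theta=\tau\wedge\sigma^*$ and $S=Y+V$. The process $Y-X$ is bounded up to $\rho$, so it is a martingale up to $\rho$. By (3.1), $S$ is a supermartingale up to $\theta$. On $\{t\le\theta\}$, the properties of $R$ and $S$ give
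$$-4\le\mathsf E_t[Y_\theta-Y_t]=\mathsf E_t[X_\theta-X_t]\le2 .$$
Thus $\theta$ is neutral. On $\{\theta<\rho\}$ we have $R_\theta\le S_\theta+2\eta$, whether $\theta=\tau$ or $\theta=\sigma^*$. On $\{\theta=\rho\}$ we have $R_\theta-S_\theta\le\mathbf 1_{\{\rho<T\}}$. Hence
$$R_0-V_0\le\mathsf E[R_\theta-S_\theta]\le2\eta+\mathsf P(\theta=\rho<T).\tag{5.2}$$

There are two ways in which the last event can occur. First, $|Y|$ may reach $b$ by time $\theta$. Since $|Y_t|\le|\Lambda_t-\Lambda_0|+8$ up to $\theta$, Doob's inequality bounds the probability of this by $Q/(b-8)^2$.

Second, the number $n_\theta$ of jumps of $H$ up to $\theta$ may reach $J$. At each jump, $(S-H_-)\Delta H\ge\eta^2$. Summation by parts therefore gives
$$\tfrac12\eta^2n_\theta\le\big[SH-\tfrac12H^2\big]_0^\theta-\int_0^\theta H_{t-}\,dS_t .$$
As $|S|,|H|\le\bar b$, the bracket is at most $2\bar b^2$. The monotone part of $S$ has mean total variation at most $2\bar b$ up to $\theta$, so the mean of the integral is at most $2\bar b^2$ in absolute value. Thus $\mathsf En_\theta\le8\bar b^2/\eta^2$, and Markov's inequality applies.

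For the opposite bound, let $\sigma\le\rho$ be the first time at which $P^{j+1}$ is within $\eta$ of its reward, and take $\theta=\sigma\wedge\tau^*$. Now $R$ is a supermartingale and $S$ a submartingale up to $\theta$, and $R_\theta\ge S_\theta-3\eta$ on $\{\theta<\rho\}$. The same estimates apply. Together with (5.2) they yield
$$|R_0-V_0|\le3\eta+\frac Q{(b-8)^2}+\frac{8(b+1)^2}{\eta^2J}.$$
Choose $\eta$, then $b$, then $J$ to make the right-hand side at most $\varepsilon$. The number $j$ depends only on these choices. ∎

### 5.4 The number of rounds

**Theorem 5.5.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $T\ge3$,*
$$\big|\mathcal N(T,\varepsilon)-\log_3\log T\big|\le C_\varepsilon$$
*and*
$$\log_3\log T-C_\varepsilon\le\mathcal N^\circ(T,\varepsilon)\le\log_2\log T+C_\varepsilon .$$

*Proof.* Fix an integer $m\ge25$ with $24/m<1-\varepsilon$. By Theorem 4.6, no scheme with $n$ rounds has accuracy $\varepsilon$ if
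$$1\le n\le\log_3\log T-\log_3\big(2\log(5m)\big).$$
Since $\mathcal N^\circ\ge\mathcal N$, this proves both lower bounds.

For the upper bounds, start from $Y=X$ and $Q=T^2$. After $k$ applications of Lemma 5.2,
$$\mathcal E(Y)\le C^{3/2}\,T^{2\cdot3^{-k}}.$$
For $k=\lceil\log_3\log T\rceil$ this is bounded by an absolute constant. Lemma 5.4 then finishes the computation in a number of rounds depending only on $\varepsilon$. Using Lemma 5.3 instead gives $\mathcal E(Y)\le C^2T^{2\cdot2^{-k}}$, and hence a pure scheme with $k=\lceil\log_2\log T\rceil$ preliminary rounds.

All processes in these constructions are obtained from the data and the earlier outputs by non-anticipating Borel operations. All rewards and variables submitted are bounded. So Definition 2.1 is satisfied. ∎

## 6 Conclusion

The two coupled stopping problems of [14] cannot be replaced by any fixed number of uncoupled ones built from the payoff processes. For the bounded Brownian games of Assumption 3.1 and any fixed accuracy below the trivial one, $\log_3\log T+O(1)$ rounds are necessary and sufficient. The lower bound holds already for constant stopping costs. The upper bound is attained by the switching iteration itself, once suitable martingales have been removed from the running payoff.

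For pure schemes we have found the order $\log\log T$, but the leading constant is only known to lie between $1/\log3$ and $1/\log2$. The lower bound charges each stopping problem separately, so it does not determine the depth when several may be solved in one round. The upper bound uses the continuity of martingales, and we make no claim for filtrations with jumps.
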